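# The Cost of Learning to Be Cautious

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious agent can plan against the $k$ worst of $N$ models drawn from its belief. Mohammedalamen et al. (2025) showed that, in a discounted Markov decision process with uncertain rewards, $T$ such batches yield a policy whose error is of order $T^{-1/2}$, with a coefficient that grows with the horizon and the number of actions. We determine the best error attainable from the same samples, up to a universal constant, for all values of the parameters. When $k<N$, the size and horizon of the process eventually disappear from the answer: the error becomes $\Theta(U\sqrt{\log(1/p)/(kT)})$, where $U$ bounds the rewards and $p$ is the failure probability. This does not happen for a risk-neutral agent. The reason is that all nearly optimal cautious policies rank the models in nearly the same order. We obtain the same leading term when the transitions are also uncertain.

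## 1 Introduction

An agent that is unsure what its actions are worth can protect itself by planning against its less favorable hypotheses. Consider a delivery robot that learns an ensemble of reward models in one warehouse and is moved to another, where the models disagree. The $k$-of-$N$ criterion (Chen & Bowling, 2012) scores a policy by its expected average return under the $k$ worst of $N$ sampled models. Every sample is a separately trained model, so samples are the scarce resource. How many does the robot need?

Mohammedalamen et al. (2025, Theorem 3) give an upper bound for discounted Markov decision processes (MDPs) with known transitions. Suppose there are $A$ actions and rewards lie in $[-U,U]$. After $T$ batches of $N$ models, the best iterate of $k$-of-$N$ counterfactual regret minimization (CFR) with regret matching has error at most

$$
\frac{2U}{1-\gamma}\sqrt{\frac AT}+4U\sqrt{\frac{2\log(1/p)}T}\tag{1}
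$$

with probability $1-p$. Other optimization methods reduce the first term, but the bounds we know of all keep a measure of problem size in front of $T^{-1/2}$.

We make three contributions.

1. We find the minimax error from $NT$ models, with upper and lower bounds that match up to a universal constant (Theorem 3). The guarantee holds for one explicitly computed stationary policy.
2. For $k<N$, we show that the dependence on the MDP is of lower order. For example, with $k=1<N$ and $d$ state–action pairs, the error is $O(U\sqrt{\log(1/p)/T})$ as soon as $T\ge d^2$, for every discount factor.
3. We remove the assumption of known transitions and keep the same leading term (Theorem 4).

Section 2 illustrates the mechanism. Section 3 gives the algorithms and Section 4 their guarantees. Sections 5 and 6 discuss limitations and impact.

## 2 A Motivating Example

Take one state and $d$ actions, and let each model assign every action an independent coin flip as its reward. If one coin is slightly biased, a risk-neutral agent has to find it. This causes the familiar factor $\sqrt{\log d}$ in its error.

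A $1$-of-$2$ agent faces a different problem. With fair coins, any single action has value $1/4$, while the uniform mixture has value $1/2-O(d^{-1/2})$. The single actions rank the models differently, so mixing them is much better than choosing among them. None of them is a serious candidate.

We show that this is general. Two policies can both be nearly optimal only if they nearly agree on which models are bad. Their returns are then close to nondecreasing functions of one hidden rank, and such functions can be estimated at a dimension-free rate. A regret bound against arbitrary rewards cannot detect this effect, and neither can uniform convergence over all policies. Appendix A discusses these approaches.

## 3 Learning a Robust Policy from Few Models

**Markov Decision Processes.** Fix finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, and a discount factor $\gamma\in[0,1)$. Write $A=|\mathcal A|\ge2$ and $d=|\mathcal S||\mathcal A|$. A model $\omega$ specifies the uncertain part of the MDP. Let $v_\pi(\omega)$ be the expected discounted return of policy $\pi$, multiplied by $1-\gamma$. Policies may depend on past states and actions. In algorithms, lemmas and proofs we rescale rewards to $[0,1]$. Undoing this multiplies errors by $2U$.

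Except in Theorem 4, transitions are known. A model is then a vector $r\in[0,1]^d$ of expected rewards, and $v_\pi(r)=\langle x,r\rangle$, where $x$ is the normalized discounted state–action occupancy of $\pi$. Occupancies form a polytope $X$ in the simplex. Each $x\in X$ is realized by the stationary policy $\pi_x(a\mid s)\propto x(s,a)$. We identify a policy with its occupancy and its return function.

**Robust Optimization.** We observe $T$ batches of $N$ independent draws from an unknown belief. Let $f_t(v)$ be the mean of the $k$ smallest values of $v$ on batch $t$, and set

$$
F(v)=\mathbb E f_t(v),\qquad \hat F(v)=\frac1T\sum_t f_t(v),\qquad \operatorname{gap}(v)=\max_\pi F(v_\pi)-F(v).
$$

Both $F$ and $\hat F$ are concave. Throughout, $\alpha=k/N$, $M=kT$, $p\in(0,1/8]$ and $q=\lceil\log(1/p)\rceil$. The letter $C$ denotes universal constants, and $\log_+=\max\{\log,0\}$.

**The Learner.** Let
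$$D_0=\min\Big\{\log d,\ \frac{\log A}{1-\gamma}\Big\}.$$
If $D_0=\log d$, let $\psi(x)=\sum x(s,a)\log x(s,a)$. Otherwise let $\psi(x)=(1-\gamma)^{-1}\sum x(s,a)\log\pi_x(a\mid s)$. After receiving vectors $g_1,\dots,g_{i-1}$, the learner with step size $\eta$ plays
$$x_i=\arg\max_{x\in X}\ \eta\sum_{j<i}\langle x,g_j\rangle-\psi(x).$$

**Complete Algorithm.** We combine two procedures. The first tracks quantiles of the return and updates after every model. Let $\nu$ be the $\mathrm{Beta}(k+1,N-k)$ law, or the point mass at $1$ if $k=N$. In both cases $\int u^{-1}d\nu(u)=1/\alpha$.

> **Algorithm 1 (one pass).** Set $\eta=\sqrt{D_0/M}$ and $b_1(u)=0$ for $u\in(0,1]$. For each model $r_i$, $i=1,\dots,NT$:
> 1. Set $I_i(u)=\mathbf 1\{\langle x_i,r_i\rangle<b_i(u)\}$ and $w_i=\alpha\int u^{-1}I_i(u)\,d\nu(u)$.
> 2. Send $w_ir_i$ to the learner.
> 3. Set $b_{i+1}(u)=b_i(u)+(u-I_i(u))/\sqrt M$.
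>
> Return the average of the $x_i$.

By induction, $u\mapsto\sum_{j\le i}I_j(u)$ is nondecreasing, so the thresholds can be stored with at most $i$ breakpoints. The second procedure replays the batches with added noise.

> **Algorithm 2 (replay).** Set $\tau^2=dq\log(3T)$ and $\eta=1/(\tau T)$. For $j=1,\dots,T^2$:
> 1. Find the $k$ worst models for $x_j$ in each batch, breaking ties by index. Let $g_j$ be the average of these $M$ reward vectors.
> 2. Send $g_j+z_j$ to the learner, with fresh noise $z_j\sim\mathcal N(0,\tau^2I)$.
>
> Return the average of the $x_j$.

The complete algorithm runs Algorithm 2 if $k<N$, $d<T^{3/4}$ and $\max\{k,q\}<\log T$. Otherwise it runs Algorithm 1.

## 4 Optimal $k$-of-$N$ Guarantees for Continuing MDPs

We first make the observation of Section 2 precise. Let $v^\uparrow$ be the quantile function of $v(\omega)$, and let
$$\varphi(u)=\alpha^{-1}\,\mathbb P\big(\mathrm{Bin}(N-1,u)\le k-1\big).$$

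**Lemma 1.** *Let $k<N$. The belief can be coupled with a single uniform variable $Z\in[0,1]$ so that, for every return function $v$ and every $c\in(0,1/2]$,*
$$\mathbb E\big[\varphi(Z)\,|v(\omega)-v^\uparrow(Z)|\,\mathbf 1\{Z\ge c\alpha\}\big]\le6\sqrt{(2/c)^k\operatorname{gap}(v)}.$$

Our first guarantee does not need this lemma.

**Theorem 1.** *With probability at least $1-p$, Algorithm 1 has gap at most $CU\sqrt{(D_0+q)/(kT)}$.*

Lemma 1 lets us replace $D_0$ by a quantity that tends to zero as $T$ grows. Define

$$
\Gamma(y)=\min\{1,y^{1/k}\}\cdot\min\{D_0,\ k+\log_+y\},\qquad
D=\begin{cases}\Gamma(d/\sqrt T),&k<N,\\ D_0,&k=N.\end{cases}
$$

**Theorem 2.** *Let $k<N$. With probability at least $1-p$, Algorithm 2 has gap at most*
$$CU\left(\sqrt{\frac{D+q}{kT}}+\frac{(q+\log d)\sqrt{dq\log(3T)}}{T}\right).$$
*If the learner is replaced by CFR with regret matching, the same bound holds with the second term multiplied by $\sqrt A/(1-\gamma)$.*

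Together with a lower bound, these give our main result.

**Theorem 3.** *Let $1\le k\le N$, $T\ge1$, $2\le A\le d$, $\gamma\in[0,1)$ and $p\in(0,1/8]$. Put*
$$\varepsilon^*=U\min\left\{1,\ \sqrt{\frac{D+\log(1/p)}{kT}}\right\}.$$

*(a) In every MDP with discount $\gamma$, at most $A$ actions and at most $d$ state–action pairs, and for every belief over rewards, the complete algorithm has gap at most $C\varepsilon^*$ with probability at least $1-p$.*

*(b) There is such an MDP in which every algorithm that sees $NT$ models has, for some belief, gap at least $\varepsilon^*/C$ with probability greater than $p$.*

Up to constants, this divides the first term of (1) by at least $\sqrt{kA/((1-\gamma)\log A)}$ and the second by $\sqrt k$. If $k<N$ and $T\ge d^2k^{2k}$, then $D\le1$ and the MDP no longer appears in the rate. Part (b) shows that this is impossible for $k=N$.

Finally, Lemma 1 does not require known transitions.

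**Theorem 4.** *Let $k<N$, and let the belief be any joint distribution over rewards and transition kernels. Put*
$$\ell=|\mathcal S|^2|\mathcal A|,\qquad h=\Big\lceil\frac{\log(4T)}{1-\gamma}\Big\rceil,\qquad \delta_T=\frac{\ell(h+1)^\ell\log(9T)+q}{T}.$$
*With probability at least $1-p$, every maximizer of $\hat F$ over history-dependent policies has gap at most*
$$CU\Big(\sqrt{q/(kT)}+\delta_T^{\frac12+\frac1{4k+6}}\Big).$$

With the other parameters fixed, the second term is $o(T^{-1/2})$. The first is optimal by Theorem 3(b). All proofs are in Appendix B.

## 5 Conclusions and Future Work

We have determined how many reward models a $k$-of-$N$ policy requires, and found that caution eventually makes this number independent of the MDP. Our optimality claims concern samples only. Algorithm 2 makes $T^2$ passes over the data, and we do not claim that the original one-pass $k$-of-$N$ CFR attains the optimal rate. Theorem 4 comes with no efficient algorithm, and its lower-order term is exponential in $\ell$. Reducing these costs, and testing replay empirically, remain open.

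## 6 Broader Impact

Smaller ensembles would make cautious planning cheaper. Our guarantees are relative to the agent's belief, however. They give no protection against a hazard that every model overlooks.

## A Related Work

In **convex MDPs**, one runs a no-regret learner and averages its occupancies (Zahavy et al., 2021). Our regularizers come from Zimin & Neu (2013) and Neu et al. (2017), and the divergence comparison in Lemma 2 appears in Moulin & Neu (2023). Using these learners in place of CFR improves (1) to $O(U\sqrt{(D_0+q)/T})$.

In **distributionally robust optimization**, Levy et al. (2020) study a mini-batch version of conditional value at risk that coincides with the $k$-of-$N$ objective. They obtain linear dependence of the sample size on $1/\alpha$, in expectation and up to logarithms. Theorem 1 is a high-probability counterpart without the logarithms. It uses the formula of Rockafellar & Uryasev (2000) and a counting argument like that of Gibbs & Candès (2021). Leqi et al. (2022) prove uniform convergence for general risk functionals. These bounds all retain a complexity factor in the leading term.

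In **stochastic convex optimization**, Carmon et al. (2023) split the excess risk into a linear part and a nonnegative remainder. We borrow this split. They control the linear part by a global Rademacher complexity, whereas we localize it through Lemma 1. Our control of the remainder uses noisy mirror descent (see Asi et al., 2021), the principle that privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016), and a change of measure as in Mironov (2017).

The link between **comonotonicity** and additivity of strictly concave distortions is classical (see Cheung, 2010). Lemma 1 applies a quantitative rearrangement inequality, in the spirit of Cianchi & Ferone (2008), at a saddle point. For $k=1$, the transition at $d\approx\sqrt T$ resembles that of convex aggregation under squared loss (Tsybakov, 2003), although our objective need not be smooth or strictly concave.

For **uncertain transitions**, Chen & Bowling (2012) treat finite horizons with history-dependent policies. Rimon et al. (2022) give risk-neutral sample bounds whose exponent deteriorates with the dimension of the belief. Li & Zhou (2026) study duality and dynamic programming for the worst-case criterion.

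## B Proofs

We write $\xi_i$ for independent random signs. We use symmetrization, contraction and Dudley's chaining in their textbook forms, together with four published results.

**Proposition 1** (Shalev-Shwartz, 2012). *If $\psi$ is $1$-strongly convex for $\|\cdot\|_1$ and has range at most $D_0$ on $X$, then for all $x\in X$,*
$$\sum_i\langle x-x_i,g_i\rangle\le D_0/\eta+\tfrac\eta2\sum_i\|g_i\|_\infty^2.$$

**Proposition 2** (Bousquet, 2002). *Take $n$ i.i.d. observations and a separable class of $[-1,1]$-valued functions with variances at most $\sigma^2$. Let $W$ be the largest absolute difference between an empirical and a true mean. With probability at least $1-e^{-y}$,*
$$W\le2\mathbb EW+C\big(\sigma\sqrt{y/n}+y/n\big).$$

For one function and $y\ge1$, the term $2\mathbb EW$ can be absorbed, giving Bernstein's inequality.

**Proposition 3** (Bellec, 2019, Proposition 1). *The convex hull of $m\ge2$ points in the Euclidean unit ball, intersected with the centered ball of radius $\sigma$, has Gaussian width at most $C\sqrt{\log(e+m\sigma^2)}$.*

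**Proposition 4** (van der Vaart & Wellner, 1996, Theorem 2.7.5). *Under any probability measure on $\mathbb R$, the nondecreasing $[0,1]$-valued functions can be covered by $e^{C/t}$ balls of $L_2$-radius $t$.*

### B.1 Proof of Theorem 1

**Lemma 2.** *The function $\psi$ satisfies the hypotheses of Proposition 1. Moreover, for fixed $r_1,\dots,r_n\in[0,1]^d$,*
$$\mathbb E\max_{x\in X}\sum_i\xi_i\langle x,r_i\rangle\le\sqrt{2D_0n}.$$

*Proof.* The range bounds are entropy bounds. For $z=\theta x+(1-\theta)x'$,
$$\theta\psi(x)+(1-\theta)\psi(x')-\psi(z)=\theta K(x,z)+(1-\theta)K(x',z).$$
For the first regularizer, $K$ is the KL divergence. For the second, $K(x,z)$ is the KL divergence between trajectories of $\pi_x$ and $\pi_z$ that stop after each action with probability $1-\gamma$. Their last state–action pairs have laws $x$ and $z$. In both cases, data processing and Pinsker's inequality give $K(x,z)\ge\frac12\|x-z\|_1^2$, which proves strong convexity.

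For the last claim, apply Proposition 1 to $g_i=\xi_ir_i$, take expectations and optimize $\eta$. ∎

*Proof of Theorem 1.* Assume $q\le M$, since otherwise the claim is trivial. Write the returns in a batch as $v^\uparrow(Z_i)$ with independent uniform $Z_i$. Given that the $(k+1)$-th smallest $Z_i$ equals $u$, the smaller ones are uniform on $[0,u]$. Hence
$$F(v)=\int u^{-1}\int_0^uv^\uparrow(z)\,dz\,d\nu(u),$$
which also holds for $k=N$. Define
$$Y(x,b;r)=\alpha\int\frac{(b(u)-\langle x,r\rangle)_+}{u}\,d\nu(u),\qquad J(x,b;r)=\alpha\int b\,d\nu-Y(x,b;r).$$
The Rockafellar–Uryasev formula gives $\alpha F(x)=\max_b\mathbb EJ(x,b;r)$, attained when $b$ is the quantile function. Let $(x^*,b^*)$ be optimal.

*Counting.* A threshold increases when it is at most $0$ and cannot increase when it exceeds $1$. So $b_i(u)\in[-M^{-1/2},2]$. Summing the updates gives $\sum_iI_i(u)\le NTu+1$. Thus $w_i\in[0,1]$ and $\sum_iw_i\le M+1\le2M$.

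*Regret.* Since $t_+\ge tI_i(u)$ for all $t$,
$$J(x^*,b^*;r_i)-J(x_i,b_i;r_i)\le w_i\langle x^*-x_i,r_i\rangle+\alpha\int\frac{(b^*-b_i)(u-I_i)}u\,d\nu.$$
By Proposition 1, the first terms sum to at most $2\sqrt{D_0M}$. Telescoping $(b^*-b_i)^2$ and using $(u-I_i)^2\le u+I_i$ gives
$$\sum_i(b^*-b_i)(u-I_i)\le\frac{\sqrt M}2+\frac{2NTu+1}{2\sqrt M}.$$
So the second terms sum to at most $2\sqrt M$.

*Concentration.* The variables $Y_i^*=Y(x^*,b^*;r_i)$ lie in $[0,1]$. Their mean is at most $\alpha$, because $\mathbb P(\langle x^*,r\rangle<b^*(u))\le u$. By Bernstein's inequality, $\sum_i(Y_i^*-\mathbb EY_i^*)\le C\sqrt{Mq}$ with probability at least $1-p/2$.

The variables $Y_i=Y(x_i,b_i;r_i)$ lie in $[0,2w_i]$, so $\sum_iY_i\le4M$. Let $\mathbb E_i$ condition on the earlier models, and let $\theta=\frac12\sqrt{q/M}$. From $e^{-t}\le1-t+t^2/2$ for $t\ge0$ we get $\mathbb E_ie^{-\theta Y_i}\le e^{-\theta(1-\theta)\mathbb E_iY_i}$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-p/2$,
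$$\sum_i(\mathbb E_iY_i-Y_i)\le8\theta M+2(q+1)/\theta\le C\sqrt{Mq}.$$

Finally, $\mathbb E_iJ(x_i,b_i;r_i)\le\alpha F(x_i)$. By concavity, $M$ times the gap of the average is at most the sum of these four bounds. ∎

### B.2 The common ranking

In this subsection $k<N$. We use only that the return functions form a compact convex set $\mathcal V$ of continuous $[0,1]$-valued functions on a compact metric space of models, in the supremum norm.

Couple $\omega$ with a uniform *rank* $Z$, and draw the pairs $(\omega_i,Z_i)$ independently. In each batch, call the $k$ pairs of lowest rank *selected*. For a function $h(\omega,Z)$, let $\hat Qh$ be its mean over all $M$ selected pairs. Its expectation is $Qh=\mathbb E[\varphi(Z)h]$.

Every coupling has $Qv\ge F(v)$, with equality for a coupling in which $v(\omega)=v^\uparrow(Z)$. The couplings form a weakly compact convex set, and $Qv$ is bilinear and separately continuous. Let $v^*$ maximize $F$. By Sion's minimax theorem, some coupling satisfies
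$$Qv\le F(v^*)=Qv^*\qquad\text{for all }v\in\mathcal V.$$
Fix this coupling. The ranks are used only in the analysis.

Let $G_t(v)\in[0,1]$ be the mean of $v$ over the selected pairs of batch $t$, minus $f_t(v)$. Put
$$G=\mathbb EG_t,\qquad \hat G=\frac1T\sum_tG_t,\qquad L(v)=Q(v^*-v)\ge0.$$
Since $G(v^*)=0$, we have $G_t(v^*)=0$ almost surely. Therefore

$$
\operatorname{gap}(v)=L(v)+G(v),\qquad \hat F(v^*)-\hat F(v)=L(v)+\hat G(v)-(\hat Q-Q)(v-v^*).\tag{2}
$$

Write $e_v=v(\omega)-v^\uparrow(Z)$ and $\mathcal V_\varepsilon=\{v\in\mathcal V:\operatorname{gap}(v)\le\varepsilon\}$.

*Proof of Lemma 1.* For $y\in[0,1]$, let $u_y=\mathbb P(v\le y)$ and $\chi_y=\mathbf 1\{Z\le u_y\}-\mathbf 1\{v\le y\}$. Then $e_v=\int_0^1\chi_y\,dy$. Each $\chi_y$ has mean zero. It is nonnegative when $Z\le u_y$ and nonpositive otherwise. Since $\varphi$ decreases and $F(v)=\mathbb E[\varphi(Z)v^\uparrow(Z)]$,

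$$
G(v)=Qe_v=\int_0^1\mathbb E\big[|\varphi(Z)-\varphi(u_y)|\,|\chi_y|\big]\,dy.\tag{3}
$$

The function $\alpha\varphi$ is the survival function of $\mathrm{Beta}(k,N-k)$. This law has a log-concave density, so its hazard rate $-(\log\varphi)'$ is nondecreasing. On $[c\alpha,1)$ the hazard rate is therefore at least the density at $c\alpha$, which is
$$k\binom{N-1}k(c\alpha)^{k-1}(1-c\alpha)^{N-1-k}\ \ge\ N(1-1/N)^kc^{k-1}4^{-ck}\ \ge\ \frac{2N}e\Big(\frac c2\Big)^k.$$
Here we used $\binom nk\ge(n/k)^k$ and $1-t\ge4^{-t}$ on $[0,1/2]$.

Let $0<\theta\le1/2$. If $|\varphi(Z)-\varphi(u_y)|<\theta\varphi(Z)$, then $\log\varphi(Z)$ lies in a fixed interval of length at most $3\theta$. Since $\varphi\le N$, the part of this event with $Z\ge c\alpha$ has $Q$-measure at most $5\theta(2/c)^k$. Applying (3) off this event gives
$$Q\big(|e_v|\mathbf 1\{Z\ge c\alpha\}\big)\le G(v)/\theta+5\theta(2/c)^k.$$
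Take $\theta=\sqrt{G(v)(c/2)^k}$, or let $\theta\to0$ if $G(v)=0$, and use $G\le\operatorname{gap}$. ∎

For a class $\mathcal H$ of functions of $(\omega,Z)$, define
$$\operatorname{dev}(\mathcal H)=\sup_{h\in\mathcal H}|(\hat Q-Q)h|,\qquad R(\mathcal H)=\frac1M\,\mathbb E\sup_{h\in\mathcal H}\sum_{i\text{ selected}}\xi_ih(\omega_i,Z_i).$$
Let $\mathcal M$ be the class of nondecreasing $[0,1]$-valued functions of $Z$. For this class the last supremum is a maximum of partial sums, so Doob's inequality gives $R(\mathcal M)\le2/\sqrt M$.

**Lemma 3.** *For a separable $[0,1]$-valued class, $\mathbb E\operatorname{dev}(\mathcal H)\le C(R(\mathcal H)+M^{-1/2})$. For $y\ge1$, with probability at least $1-e^{-y}$,*
$$\operatorname{dev}(\mathcal H)\le C\big(R(\mathcal H)+\sqrt{y/M}+y/T\big).$$

*Proof.* Let $u_t$ be the $(k+1)$-th smallest rank in batch $t$. Given all $u_t$, the selected pairs, randomly ordered within batches, are independent. Those in batch $t$ have the law of $(\omega,Z)$ given $Z<u_t$. By conditional symmetrization, deviations from the conditional means contribute at most $C(R(\mathcal H)+M^{-1/2})$ in expectation.

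The conditional mean $\mathbb E[h\mid Z<u]$ is $1$-Lipschitz in $\log u$. Also, $-\log u_t$ is distributed as $\sum_{j=k+1}^NE_j/j$ with independent standard exponentials $E_j$. So it has variance at most $1/k$ and fourth central moment at most $9/k^2$. Let $P$ be its distribution function and $\hat P$ the empirical one. The fluctuations of the conditional means contribute at most
$$\mathbb E\int|\hat P-P|\le\frac1{\sqrt T}\int\sqrt{P(1-P)}\le\frac1{\sqrt T}\int_{\mathbb R}\min\Big\{1,\frac3{kt^2}\Big\}dt\le\frac7{\sqrt M}.$$

The same conditioning shows that the selected mean of $h$ in one batch has variance at most $1/(4k)+1/k$. Apply Proposition 2 to the $T$ batches. ∎

### B.3 The complexity of nearly optimal policies

We return to known transitions. On $\mathbb R^n$, write $|v|_j=(n^{-1}\sum_i|v_i|^j)^{1/j}$.

**Lemma 4.** *Fix $r_1,\dots,r_n\in[0,1]^d$. Let $V$ be a nonempty set of vectors $(\langle x,r_i\rangle)_{i\le n}$ with $x$ in the simplex. Suppose each is within $|\cdot|_1$-distance $\sigma$ of a nondecreasing vector in $[0,1]^n$. Then*
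$$\mathbb E\sup_{v\in V}\sum_i\xi_iv_i\le C\sqrt{n\log(e+\sigma\sqrt d)}.$$

*Proof.* We may assume $0<\sigma\le1$. It suffices to bound $w(V)=n^{-1/2}\mathbb E\sup_V\langle g,v\rangle$ for a standard Gaussian $g$. Let $H(t)$ be the logarithm of the least number of sets of $|\cdot|_2$-diameter at most $t$ that cover $V$. Chaining down to scale $2\sigma$ gives
$$w(V)\le w\big(\{v-v':v,v'\in V,\ |v-v'|_2\le2\sigma\}\big)+C\int_\sigma^1\sqrt{H(t)}\,dt.$$
After division by $2\sqrt n$, the differences lie in the convex hull of $2d$ points of the unit ball. So Proposition 3 bounds the first term by $C\sqrt{\log(e+d\sigma^2)}$.

Every $v\in V$ is within $|\cdot|_2$-distance $\sqrt\sigma$ of a nondecreasing vector. By Proposition 4, $H(t)\le C/t$ for $t\ge4\sqrt\sigma$. These scales contribute at most $C$.

For smaller $t$ we intersect two covers.

- By Proposition 4, $e^{C/\sigma}$ sets of $|\cdot|_1$-diameter at most $4\sigma$ cover $V$.
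- Following Maurey, replace $x$ by the average of $m$ vertices sampled from $x$. The expected fourth power of the $|\cdot|_4$-error is at most $3/m^2$, and there are at most $(e+ed/m)^m$ such averages. For $u\le4$, take $m=\lceil16/u^2\rceil$. This covers $V$ by $\exp(Cu^{-2}\log(e+du^2))$ sets of $|\cdot|_4$-diameter at most $u$.

Hölder's inequality gives $|v|_2\le|v|_1^{1/3}|v|_4^{2/3}$. With $u=t^{3/2}/(2\sqrt\sigma)$, the intersections therefore have $|\cdot|_2$-diameter at most $t$. Hence
$$H(t)\le C/\sigma+C\sigma t^{-3}\log(e+dt^3/\sigma).$$
Substituting $t=\sigma y$, the integral over $\sigma\le t\le4\sqrt\sigma$ is at most
$$C+C\int_1^\infty y^{-3/2}\sqrt{\log(e+d\sigma^2y^3)}\,dy\le C\sqrt{\log(e+\sigma\sqrt d)}.\qquad∎$$

**Lemma 5.** *If $k<N$ and $\varepsilon\ge M^{-1/2}$, then $R(\mathcal V_\varepsilon)\le C\sqrt{(1+\Gamma(d\varepsilon))/M}$.*

*Proof.* Split the ranks into the windows $W_0=[\alpha/2,1]$ and $W_j=[2^{-j-1}\alpha,2^{-j}\alpha)$ for $j\ge1$. Let $n_j$ count the selected pairs in $W_j$. Since $\varphi\le1/\alpha$, we have $\mathbb En_j\le2^{-j}M$. Let $S_j$ be the supremum over $v\in\mathcal V_\varepsilon$ of the sum of $|e_v|$ over those pairs.

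By contraction and Lemma 2, the class $\{|e_v|\mathbf 1_{W_j}\}$ has complexity at most $R(\mathcal V)+R(\mathcal M)\le C\sqrt{(\log d)/M}$. Lemmas 1 and 3 then give
$$\mathbb ES_j\le6M\sqrt{2^{(j+2)k}\varepsilon}+C\sqrt{M\log d}.$$
Put $y_j=d\varepsilon\,2^{(j+2)k}$. Since $\sqrt{d(\log d)/M}\le d\varepsilon\le y_j$, we get $\sqrt d\,\mathbb ES_j/M\le C(\sqrt{y_j}+y_j)$.

Condition on the sample and order the pairs in $W_j$ by rank. By Lemmas 2 and 4, their expected Rademacher supremum is at most
$$C\sqrt{n_j\min\{D_0,\ \log(e+\sqrt d\,S_j/n_j)\}}.$$
This expression is jointly concave and nondecreasing in $(n_j,S_j)$. Jensen's inequality and summation over the windows yield
$$\sqrt M\,R(\mathcal V_\varepsilon)\le C\sum_{j\ge0}2^{-j/2}\sqrt{1+j+\min\{D_0,\log_+y_j\}}.$$

The terms $1+j$ contribute a constant. If $d\varepsilon\ge1$, the minimum is at most $(j+2)\Gamma(d\varepsilon)$. Otherwise write $(d\varepsilon)^{1/k}=2^{-j_0}$. The minimum vanishes for $j+2\le j_0$ and is at most $(j+3-j_0)\min\{D_0,k\}$ thereafter. In both cases the sum is at most $C\sqrt{1+\Gamma(d\varepsilon)}$. ∎

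### B.4 Proofs of Theorem 2 and Theorem 3(a)

*Proof of Theorem 2.* Assume $q\le T$, since otherwise the claim is trivial. Let $\hat v$ be the output, and let $\|\cdot\|_{L_q}$ be the $q$-th moment norm.

*Step 1: the linear part.* Let $\kappa\ge1$, $B=\kappa\sqrt{1+D}$ and $\varepsilon=B/\sqrt M$. Then $d\varepsilon\le Bd/\sqrt T$.

- If $d\ge\sqrt T$, then $\Gamma(d\varepsilon)\le D+\log B$.
- If $d<\sqrt T$, then $\Gamma(d\varepsilon)\le B^{1/k}D+\log B$. Here $D\le k$, so $B^{1/k}\le2\kappa$.

In both cases $1+\Gamma(d\varepsilon)\le3\kappa(1+D)$, and Lemma 5 gives $R(\mathcal V_\varepsilon)\le C\varepsilon/\sqrt\kappa$. By Lemma 3, there is thus a universal $C_0$ such that, for $y\ge1$ and
$$\varepsilon=C_0\big(\sqrt{(1+D)/M}+\sqrt{y/M}+y/T\big),$$
we have $\operatorname{dev}(\mathcal V_\varepsilon)\le\varepsilon/24$ with probability at least $1-e^{-y}$. On this event,
$$\Xi:=\sup_{v\in\mathcal V}\big[(\hat Q-Q)(v-v^*)-\operatorname{gap}(v)/12\big]\le\varepsilon/12.$$
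For $v\in\mathcal V_\varepsilon$ this is immediate. For other $v$, apply the deviation bound to $v^*+\varepsilon(v-v^*)/\operatorname{gap}(v)$, which lies in $\mathcal V_\varepsilon$ by concavity. Since $\Xi\ge0$, integrating the tail gives
$$\|\Xi\|_{L_q}\le C\big(\sqrt{(D+q)/M}+q/T\big).$$

*Step 2: optimization.* Let $\zeta=(\hat F(v^*)-\hat F(\hat v))_+$. We have $\hat F(x)\le\langle x,g_j\rangle$, with equality at $x_j$. Concavity and Proposition 1 give
$$T^2\zeta\le\frac{D_0}\eta+\frac\eta2\sum_j\|g_j+z_j\|_\infty^2+\Big|\sum_j\langle x^*-x_j,z_j\rangle\Big|.$$
Each squared norm has $L_q$-norm at most $C\tau^2(q+\log d)$. The last sum is sub-Gaussian with variance proxy $2\tau^2T^2$. Hence
$$\|\zeta\|_{L_q}\le C\tau(q+\log d)/T.$$

*Step 3: the remainder.* Put $\lambda=\log(3T)>1$, and draw independent copies of the first $q$ batches. Consider the joint law of all batches and of the transcript $(g_j+z_j)_j$. Under $\mathbb P$, the algorithm uses the original batches. Under $\mathbb P'$, it uses the copies in place of the first $q$.

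Given the batches and the past transcript, the two Gaussian means differ by at most $q\sqrt d/T$ in Euclidean norm. Multiplying conditional moments over the $T^2$ rounds gives
$$\mathbb E\,(d\mathbb P'/d\mathbb P)^\lambda\le\exp\Big(\frac{\lambda(\lambda-1)dq^2}{2\tau^2}\Big)\le e^{\lambda q/2}.$$

Let $\Pi=\prod_{t\le q}G_t(\hat v)\in[0,1]$, evaluated on the original batches. Under $\mathbb P'$, the output has its usual law and is independent of those $q$ batches. So $\mathbb E'\Pi=\mathbb E\,G(\hat v)^q$. Under $\mathbb P$, symmetry in the batches and Maclaurin's inequality give $\mathbb E\Pi\le\mathbb E\,\hat G(\hat v)^q$. Hölder's inequality gives $\mathbb E'\Pi\le e^{q/2}(\mathbb E\Pi)^{1-1/\lambda}$. Therefore
$$\|G(\hat v)\|_{L_q}\le e^{1/2}\|\hat G(\hat v)\|_{L_q}^{1-1/\lambda}\le5\|\hat G(\hat v)\|_{L_q}+2/T.$$
The last step follows by considering whether the norm exceeds $e^{-\lambda}$.

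*Step 4: conclusion.* By (2), $L(\hat v)+\hat G(\hat v)\le\zeta+\Xi+\operatorname{gap}(\hat v)/12$, and both terms on the left are nonnegative. With Step 3,
$$\|\operatorname{gap}(\hat v)\|_{L_q}\le6\|\zeta\|_{L_q}+6\|\Xi\|_{L_q}+\tfrac12\|\operatorname{gap}(\hat v)\|_{L_q}+2/T.$$
Rearrange. By Markov's inequality, the gap exceeds $e$ times its $L_q$-norm with probability at most $e^{-q}\le p$.

Only Step 2 depends on the choice of learner. For CFR with regret matching, Theorem 1 of Mohammedalamen et al. (2025) bounds the regret by $(1-\gamma)^{-1}$ times the state-local regret bound, which is $2(A\sum_j\|g_j+z_j\|_\infty^2)^{1/2}$. Using this in Step 2 proves the final claim. ∎

*Proof of Theorem 3(a).* The gap never exceeds $2U$. Also, $D$ is nondecreasing in $d$ and $A$, so we may use their actual values.

When Algorithm 2 is used, the second term in Theorem 2 is at most $CUT^{-5/8}\log^2T\le CU/\sqrt M$. Otherwise Theorem 1 suffices, because $D_0\le C(D+q)$ in each remaining case:

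- If $k=N$, then $D=D_0$.
- If $d\ge T^{3/4}$, then $d/\sqrt T\ge d^{1/3}$, so $D\ge D_0/3$.
- If $d<T^{3/4}$, then $D_0\le\log T$. So $q\ge\log T$ gives $q\ge D_0$, and $k\ge\log T$ gives $D\ge e^{-1/2}D_0$. ∎

### B.5 Proof of Theorem 3(b)

We prove separate lower bounds for the two terms and use the larger. Let
$$\Phi(\beta)=\int_0^\beta\varphi=\frac1k\,\mathbb E\min\{\mathrm{Bin}(N,\beta),k\}.$$
By Markov's inequality, $\varphi\ge1/(2\alpha)$ on $[0,\alpha/2]$.

**The confidence term.** Let $\delta=\min\{1/2,\sqrt{\log(1/p)/(10M)}\}$ and $\beta_\pm=\alpha(1\pm\delta)/4$. Then $\Phi(\beta_+)-\Phi(\beta_-)\ge\delta/4$.

Take one state and two actions. The first always pays $1-(\Phi(\beta_+)+\Phi(\beta_-))/2$. The second pays $0$ with probability $\beta_\pm$ under the two beliefs, and $1$ otherwise. Then $F$ is linear in the occupancy of the second action. Its slopes under the two beliefs have opposite signs and magnitude at least $\delta/8$. An occupancy on the wrong side of $1/2$ therefore has gap at least $\delta/16$.

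The KL divergence between the two samples is at most
$$NT\frac{(\beta_+-\beta_-)^2}{\beta_-(1-\beta_-)}\le3M\delta^2\le0.3\log(1/p).$$
By the Bretagnolle–Huber inequality, one of the error probabilities is at least $p^{0.3}/4>p$.

**The MDP for the term $D$.** If $k<N$, set
$$c_*=\min\{1,(d/\sqrt T)^{1/k}\},\qquad n=\lceil10^{-k}\min\{d,\sqrt T\}\rceil.$$
If $k=N$, set $c_*=n=1$. Let $c=c_*/1500$. Either $n=1$ or $d/n\ge5^k\max\{1,d/\sqrt T\}$.

The MDP consists of $n$ complete $b$-ary trees of depth $h$, with $b=\min\{A,\lfloor d/n\rfloor\}\ge2$ actions. It starts at a uniformly random root, actions choose children, and leaves are absorbing. Let $h\ge0$ be the largest integer satisfying
$$h\le\frac1{2(1-\gamma)}\qquad\text{and}\qquad b+b^2+\dots+b^{h+1}\le d/n.$$
Each tree has $K=b^{h+1}\le d$ leaf–action pairs, which we call arms. Also $\rho=\gamma^h\ge1/2$.

If $b<A$, then $K\ge\sqrt{d/n}$. If $b=A$, maximality of $h$ gives $\log K\ge(\log A)/(2(1-\gamma))$ or $K^3\ge d/n$. Hence

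$$
\log K\ge\frac13\min\Big\{\frac{\log A}{1-\gamma},\ \log\frac dn\Big\},\qquad\text{so}\qquad c\log K\ge\frac D{4500}.\tag{4}
$$

Any policy gives arm $j$ of tree $g$ occupancy $\rho y_g(j)/n$, for some probability vectors $y_g$.

**The beliefs.** Let $\delta=\frac16\min\{1,\sqrt{(\log K)/(cM)}\}$, and fix hidden arms $\theta\in\{1,\dots,K\}^n$. Rewards away from the leaves are zero. With probability $1-c\alpha$, every arm pays $1$. Otherwise the model is *adverse*, and arm $(g,j)$ pays $(Y+E_{gj})/2$. Here $Y$ is uniform on $[0,1]$, $E_{gj}$ is Bernoulli with mean $\frac12+\delta\mathbf 1\{j=\theta_g\}$, and all are independent.

Let $m(y)=n^{-1}\sum_g(1-y_g(\theta_g))$. The return in an adverse model is
$$\tfrac\rho2\big(Y+\tfrac12+\delta(1-m(y))+\Delta\big)\le\rho,$$
where $\Delta$ is centered, independent of $Y$, and has variance at most $1/(4n)$. Every other model has return $\rho$.

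Let $B\sim\mathrm{Bin}(N,c\alpha)$ count the adverse models in a batch. Let $\Sigma(\cdot)$ sum the $\min\{B,k\}$ smallest of $B$ entries. Then
$$F(y)=\text{const}-\tfrac\rho2\big(\Phi(c\alpha)\,\delta\,m(y)+P(y)\big),\qquad P(y)=\tfrac1k\,\mathbb E[\Sigma(Y)-\Sigma(Y+\Delta)].$$

**The penalty $P$ is small.** Jensen's inequality gives $P\ge0$. Batches with $B\le k$ contribute zero in expectation, so $P=0$ if $k=N$.

Suppose $B>k$. The sum of $Y_i+\Delta_i$ over the indices of the $k$ smallest $Y_i$ has the same expectation as $\Sigma(Y)$. Matching the indices that leave this set with those that enter it shows that the sum exceeds $\Sigma(Y+\Delta)$ by at most
$$\sum_{i\ne j}\big(\Delta_i-\Delta_j-(Y_j-Y_i)\big)_+\mathbf 1\{Y_i<Y_j\}.$$
Since $Y_j-Y_i$ has density at most $1$, each term has mean at most $\frac12\mathbb E(\Delta_i-\Delta_j)_+^2\le1/(8n)$. For $B>k$ we have $B(B-1)\le k(k+1)\binom B{k+1}$. Also $\mathbb E\binom B{k+1}\le(ck)^{k+1}/(k+1)!$. Thus
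$$P(y)\le\frac{ck(ec)^k}{8n}\le\frac{c\delta}{32}.$$
The last step uses $\delta\ge1/(6\sqrt M)$ and $n\ge(150c)^k\sqrt T\ge24k^{3/2}(ec)^k\sqrt T$.

Compare with the policy that picks every $\theta_g$, and use $\Phi(c\alpha)\ge c/2$. We find that $m(y)\ge1/8$ implies $\operatorname{gap}(y)\ge c\delta/128$.

**The arms cannot be found.** Draw $\theta$ uniformly and fix a tree $g$. Compare the sample with one in which tree $g$ has no biased arm. The KL divergence is at most $NTc\alpha\cdot4\delta^2\le(\log K)/9$. Under the comparison law, an arm drawn from the output $y_g$ equals $\theta_g$ with probability $1/K$.

The binary divergence satisfies $\mathrm{kl}(3/4,1/K)\ge(\log K)/6$ for all $K\ge2$. Data processing therefore forces $\mathbb Ey_g(\theta_g)\le3/4$. Hence $\mathbb Em\ge1/4$, and for some $\theta$ we have $\mathbb P(m\ge1/8)\ge1/7>p$.

Finally, $6c\delta=\min\{c,\sqrt{c(\log K)/M}\}$. If $c_*=1$, then $c$ is a universal constant. If $c_*<1$, then $c_*M\ge d\sqrt T\ge\log K$, so the first entry is at least a constant times the second. In either case (4) gives $c\delta\ge\min\{1,\sqrt{D/M}\}/C$. ∎

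### B.6 Proof of Theorem 4

A model now consists of $\ell$ rewards and $\ell$ transition probabilities. By Kuhn's theorem, any mixture of history-dependent policies is equivalent, in all models at once, to a single such policy. So $\mathcal V$ is convex. It is compact because it is a continuous image of a countable product of simplices. Section B.2 therefore applies.

Truncating a return after $h$ steps changes it by at most $1/(4T)$. The truncated return is linear in the rewards and polynomial of degree at most $h$ in the transitions. It thus lies in the unit ball of a function space of dimension at most $\ell(h+1)^\ell$. By the volume bound, $\mathcal V$ is covered by at most $\exp(\ell(h+1)^\ell\log(9T))$ sets of supremum-norm diameter at most $1/T$.

Assume $\delta_T\le1$, since otherwise the claim is trivial. Fix $\varepsilon>0$. For $v\in\mathcal V_\varepsilon$, Lemma 1 and $Q(Z<c\alpha)\le c$ give
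$$Q|e_v|\le8\varepsilon^{1/(k+2)}.$$
Here we took $c=2\varepsilon^{1/(k+2)}$. The bound is trivial if this exceeds $1/2$.

The selected mean of $e_v$ in one batch has variance at most $Q|e_v|$, and $G_t(v)$ has variance at most $G(v)$. Both $e_v$ and $G_t(v)$ are $2$-Lipschitz in $v$. Apply Bernstein's inequality to one point of $\mathcal V_\varepsilon$ in each covering set that meets it, and apply Lemma 3 to $\mathcal M$. With probability at least $1-p$, all $v\in\mathcal V_\varepsilon$ satisfy
$$|(\hat Q-Q)v|\le C\Big(\sqrt{q/M}+\sqrt{\varepsilon^{1/(k+2)}\delta_T}+\delta_T\Big),\qquad \hat G(v)\ge G(v)/2-C\delta_T.$$

By (2), every $v$ with gap exactly $\varepsilon$ then satisfies
$$\hat F(v^*)-\hat F(v)\ge\frac\varepsilon2-C\Big(\sqrt{q/M}+\sqrt{\varepsilon^{1/(k+2)}\delta_T}+\delta_T\Big).$$
This is positive for $\varepsilon=C_1\big(\sqrt{q/M}+\delta_T^{(k+2)/(2k+3)}\big)$ with a large universal constant $C_1$.

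If a maximizer of $\hat F$ had gap greater than $\varepsilon$, the segment joining it to $v^*$ would contain a point with gap exactly $\varepsilon$. By concavity, that point would have $\hat F\ge\hat F(v^*)$, a contradiction. ∎
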